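# Projective duality for Tucker tensor varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a stationary point of a smooth function on a Tucker tensor variety, the gradient is a normal vector. We ask how much of the point can be recovered from this vector alone. For matrices of rank $r$, at least $r^2$ parameters are lost. In general, the number of lost parameters is the codimension of the projective dual variety. We compute it for all tensor sizes and all Tucker ranks whose largest entry is at most half the product of the others. Apart from the ranks $(r,r,2)$, which we also settle, it equals $\max\{1,2\ell-D\}$, where $D$ is the dimension of the variety and $\ell$ is the size of the largest block of the Tucker decomposition. This extends the Gelfand–Kapranov–Zelevinsky criterion for the existence of hyperdeterminants beyond rank one. For $n\times\cdots\times n$ tensors of order $d\ge3$ and rank $(r,\dots,r)$ with $(d,r)\ne(3,2)$, it follows that the residual of a best approximation of almost every tensor determines the approximation up to scale once $n\ge r+r^{d-1}/d$.

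## 1 Introduction

A low-rank Tucker model replaces a large tensor by a small core and $d$ factor matrices. Fitting such a model leads to the problem

$$
\min_{\mathcal X}\ f(\mathcal X)\quad\text{s.t.}\quad \mathcal X\in\mathcal M_{\le\mathbf r}:=\{\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}:\operatorname{rank}_{\rm tc}(\mathcal X)\le\mathbf r\}.
$$

At a stationary point of rank $\mathbf r$, the gradient is normal to the Tucker tensor variety $\mathcal M_{\le\mathbf r}$. For $f(\mathcal X)=\frac12\|\mathcal X-\mathcal A\|_{\rm F}^2$, the gradient is the negative of the residual, the part of the data that the model discards. This paper is concerned with the following question.

> *To what extent does the gradient at a stationary point determine the point?*

The scale cannot be recovered, because $\mathcal M_{\le\mathbf r}$ is a cone. For matrices much more is lost: the normal space at $\mathbf U\mathbf C\mathbf V^{\mathsf T}$ is the same for every invertible $r\times r$ core $\mathbf C$. We show that for tensors the scale is often the only loss.

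**Related work and motivation.** Gao, Peng and Yuan [GPY23] computed the tangent cones of $\mathcal M_{\le\mathbf r}$. They observed that a tangent vector splits into $d+1$ *retraction-free* directions, along which a straight line stays in the variety. They also showed that the variety has *apocalypses* in the sense of [LKB23]. The normal cone at a given point was determined in [GPY25], and second-order geometry was studied in [HKV20, YGY25]. The equations and the degree of $\mathcal M_{\le\mathbf r}$, also called the subspace variety, are known [LW07, BS24].

Our question concerns the union of the normal spaces over all points. Its Zariski closure is the projective dual variety, whose role in approximation problems is explained in [DHOST16]. The dual is classical in two cases [GKZ94]. For matrices, it is again determinantal. For rank-one tensors, it is a hypersurface if and only if

$$
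2(n_k-1)\le\textstyle\sum_{j=1}^d(n_j-1)\quad\text{for all }k, \tag{1.1}
$$

and its equation is then the hyperdeterminant. The product theorem of [WZ94] handles combinations of these cases. For rank $(2,2,2)$, the dual is one of the node loci studied in [WZ96]. We are not aware of a result for general Tucker ranks.

Ein [Ein86] computed the dimension of the dual of a *smooth* variety from a line along which a hyperplane is tangent; see also [IL99]. For Tucker varieties such a line may pass through rank-deficient points, and Ein's formula then acquires a correction. Controlling this correction is our main task.

**Contributions.** Let $D=\dim\mathcal M_{\le\mathbf r}$ and $\ell=\max\{r_1\cdots r_d,\,n_1r_1,\dots,n_dr_d\}$. We call $\mathbf r$ *balanced* if $r_k\ge2$ and $\prod_{j\ne k}r_j\ge2r_k$ for all $k$. For balanced ranks and arbitrary sizes, Theorem 1 shows that the dual variety has codimension

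$$
\max\{1,\ 2\ell-D\},
$$

with an explicit correction for the ranks $(r,r,2)$. Outside this family, a *Tucker hyperdeterminant* therefore exists if and only if $2(\ell-1)\le D-1$. The only obstruction is that one of the $d+1$ retraction-free subspaces is too large. Modes of rank one reduce to the balanced case. For unbalanced ranks we show that the formula can fail, and we do not determine the codimension.

We give two applications. Whenever the Tucker hyperdeterminant exists, a generic stationary point is recovered from its gradient, up to scale, by differentiating this polynomial. In the same range, the gradients that admit an apocalypse at the origin form a hypersurface, whereas for matrices they have codimension at least $r^2$.

**Organization.** Section 2 introduces the dual variety and gives a lower bound on its codimension. Section 3 derives an upper bound that is valid for every admissible rank. Section 4 determines the codimension for balanced ranks. Section 5 contains the applications, and section 6 concludes.

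## 2 Tucker tensor varieties and their duals

We work over $\mathbb C$ in sections 2–4 and return to $\mathbb R$ in section 5. "General" means outside a proper Zariski closed subset.

### 2.1 Tucker tensor varieties: notation and tangent spaces

Let $V_k=\mathbb C^{n_k}$, $V=V_1\otimes\cdots\otimes V_d$ and $N=\dim V$. The symbol $\perp$ refers to the standard bilinear form on $V$. We write $\mathbf X_{(k)}$ for the mode-$k$ unfolding, $\times_k$ for the mode-$k$ product, and $\otimes_k$ for a tensor product whose first factor is placed in mode $k$.

For an array $\mathbf s$ of positive integers, put $s_{-k}=\prod_{j\ne k}s_j$. We call $\mathbf s$ *admissible* if $s_k\le s_{-k}$ for all $k$. Throughout, $\mathbf r\le\mathbf n$ is admissible. The set $\mathcal M_{\mathbf r}$ of tensors of Tucker rank exactly $\mathbf r$ is then a smooth dense open subset of the irreducible variety $\mathcal M_{\le\mathbf r}$ [CK11, BS24]. Set

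$$
R=r_1\cdots r_d,\qquad m_k=n_k-r_k,\qquad p_k=r_{-k}-r_k,\qquad D=R+\sum_k r_km_k .
$$

For $\mathcal X\in\mathcal M_{\mathbf r}$, let $U_k\subseteq V_k$ and $W_k\subseteq\bigotimes_{j\ne k}U_j$ be the column and row spaces of $\mathbf X_{(k)}$. The subspaces

$$
L_0=U_1\otimes\cdots\otimes U_d,\qquad L_k=V_k\otimes_kW_k\quad(k=1,\dots,d)
$$

contain $\mathcal X$ and lie in $\mathcal M_{\le\mathbf r}$. They carry the retraction-free directions of [GPY23, §3.2]. Their dimensions are $\ell_0=R$ and $\ell_k=n_kr_k$, so that $\ell=\max_k\ell_k$. The tangent space [KL10] is

$$
\mathrm T_{\mathcal X}=L_0+L_1+\cdots+L_d,\qquad \mathrm T_{\mathcal X}/L_0\cong\bigoplus_{k=1}^d(V_k/U_k)\otimes W_k . \tag{2.1}
$$

### 2.2 Dual varieties: definition and contact spaces

The *conormal variety* $\mathcal C\subseteq V\times V$ is the closure of $\{(\mathcal X,\mathcal Z):\mathcal X\in\mathcal M_{\mathbf r},\ \mathcal Z\perp\mathrm T_{\mathcal X}\}$. It is irreducible of dimension $N$. The *dual variety* $\mathcal M^\vee$ is the closure of its second projection. We study

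$$
e:=N-\dim\mathcal M^\vee\ge1 .
$$

The biduality theorem [GKZ94, Ch. 1] states that $\mathcal C$ is also the conormal variety of $\mathcal M^\vee$, with the factors exchanged. Thus the part $\mathcal C^\circ$ of $\mathcal C$ over the smooth locus of $\mathcal M^\vee$ is a vector bundle of rank $e$, with fibres

$$
K_{\mathcal Z}=(\mathrm T_{\mathcal Z}\mathcal M^\vee)^\perp\subseteq\mathcal M_{\le\mathbf r}.
$$

We call $K_{\mathcal Z}$ the *contact space*. For every smooth point $\mathcal Z$ of $\mathcal M^\vee$,

$$
\{\mathcal X\in\mathcal M_{\mathbf r}:\mathcal Z\perp\mathrm T_{\mathcal X}\}=K_{\mathcal Z}\cap\mathcal M_{\mathbf r}. \tag{2.2}
$$

Hence $e$ counts the parameters of a point that a general normal vector leaves undetermined. If $e=1$, we denote the irreducible equation of $\mathcal M^\vee$ by $\mathrm{Det}_{\mathbf r}$ and call it the *Tucker hyperdeterminant*.

**Proposition 1.** *It holds that $e\ge2\ell_k-D$ for $k=0,1,\dots,d$.*

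*Proof.* The spaces $L_0$ are parametrized by a product of Grassmannians of dimension $\sum_jr_jm_j=D-\ell_0$. For $k\ge1$, the spaces $L_k$ are parametrized by the choices of $(U_j)_{j\ne k}$ and $W_k$. These form a projective variety of dimension $\sum_{j\ne k}r_jm_j+r_kp_k=D-\ell_k$. In each case the union of the spaces $L_k^\perp$ is an irreducible closed set containing $\mathcal M^\vee$. Its dimension is at most $(D-\ell_k)+(N-\ell_k)$. ∎

If $e=2\ell_k-D$, then $\mathcal M^\vee$ equals this union. For $k=0$, the union consists of the tensors that have a zero block of size $r_1\times\cdots\times r_d$ in suitable bases.

## 3 Geometry of lines in a contact space

In this section we assume $e\ge2$. Fix a general $\mathcal Z\in\mathcal M^\vee$ and a general two-dimensional subspace $\Pi$ of $K=K_{\mathcal Z}$. Write $\mathbb P^1=\mathbb P(\Pi)$, and regard $\mathcal X\in\Pi$ as a local generator of $\mathscr O(-1)$. Every point of $\mathcal C^\circ$ lies on some such plane, so a general point of $\Pi$ is general in $\mathcal C$ and in $\mathcal M_{\le\mathbf r}$.

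### 3.1 A degree formula

The spaces $U_k$, $W_k$ and $\mathrm T_{\mathcal X}$ are defined at a general point of $\mathbb P^1$. They extend uniquely to subbundles $\mathscr U_k$, $\mathscr W_k$ and $\mathscr T$ of trivial bundles. Put

$$
a_k=-\deg\mathscr W_k\ge0,\qquad b_k=-\deg\mathscr U_k\ge0,\qquad c_k=r_k-a_k-b_k .
$$

Let $\pi:\mathcal C^\circ\to\mathcal M_{\le\mathbf r}$ be the first projection, and let $\mathscr I\subseteq V\otimes\mathscr O$ be the image sheaf of $\mathrm d\pi$ along the line. Since $\pi$ is dominant, $\mathscr I$ is a subsheaf of $\mathscr T$ of full rank. Let $\rho$ be the length of $\mathscr T/\mathscr I$.

The next lemma uses the symmetric pencil of [Ein86, IL99] and keeps track of the points where its rank drops.

**Lemma 1.** *It holds that $e=D-2\sum_k(a_km_k+b_kp_k)-\rho$.*

*Proof.* Let $h_1,\dots,h_e$ be local equations of $\mathcal M^\vee$ at $\mathcal Z$ with independent gradients. Locally, $\pi$ is the map $(\lambda,\mathcal Z')\mapsto\sum_i\lambda_i\nabla h_i(\mathcal Z')$. Hence $\mathscr I$ contains $K\otimes\mathscr O$, and the quotient is the image of

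$$
S:K^\perp\otimes\mathscr O(-1)\to(V/K)\otimes\mathscr O,\qquad \dot{\mathcal Z}\mapsto\sum_i\lambda_i\nabla^2h_i(\mathcal Z)\dot{\mathcal Z}.
$$

This map is symmetric under the identification $V/K=(K^\perp)^*$, so its kernel at a general point is $\mathrm T_{\mathcal X}^\perp$. The kernel sheaf is saturated and therefore equals $\mathscr T^\perp(-1)$. The bundle $\mathscr T^\perp$ has rank $N-D$ and degree $\deg\mathscr T$. Consequently,

$$
\deg\mathscr T-\rho=\deg\mathscr I=-(N-e)-\big(\deg\mathscr T-(N-D)\big),
$$

that is, $e=D+2\deg\mathscr T-\rho$.

The inclusions $\mathscr W_k\subseteq\bigotimes_{j\ne k}\mathscr U_j$ hold on all of $\mathbb P^1$. The sum in (2.1) therefore has dimension $D$ in every fibre, and (2.1) holds for the bundles. Thus

$$
\deg\mathscr T=-\sum_kb_kr_{-k}+\sum_k(r_kb_k-m_ka_k)=-\sum_k(a_km_k+b_kp_k).\qquad∎
$$

### 3.2 Contribution of rank-deficient points

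To bound $e$ from above, we bound $\rho$ from below. For an array $\mathbf s\le\mathbf r$, let

$$
\kappa(\mathbf s)=R-s_1\cdots s_d-\sum_ks_k(r_k-s_k).
$$

For admissible $\mathbf s$, this is the codimension of the tensors of rank $\mathbf s$ in the space of cores. We split each degeneration into levels by means of Smith normal forms, as in the study of arcs on determinantal varieties [Doc13].

**Lemma 2.** *There is a finite, possibly empty, list of admissible arrays $\mathbf s^\nu\le\mathbf r$ with $\mathbf s^\nu\ne\mathbf r$ such that*

$$
\sum_\nu(r_k-s_k^\nu)=c_k\ \ \text{for all }k,\qquad \rho\ge\sum_km_kc_k+\sum_\nu\big(\kappa(\mathbf s^\nu)-1\big). \tag{3.1}
$$

*Proof.* *Step 1: a local normal form.* Let $\Sigma=\pi^{-1}(\mathcal M_{\le\mathbf r}\setminus\mathcal M_{\mathbf r})$, and let $\Delta$ be a component of $\Sigma$ of codimension one in the smooth variety $\mathcal C^\circ$. The local ring of $\mathcal C^\circ$ along $\Delta$ is a discrete valuation ring, so each $\mathbf X_{(k)}$ has a Smith normal form over it. Near a general point of $\Delta$, we obtain a local equation $t$ of $\Delta$ with $\mathrm dt\ne0$ and regular invertible matrices $\mathbf Q_k$ with the following property. The $i$-th mode-$k$ slice of

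$$
\mathcal Y=\mathcal X\times_{k=1}^d\mathbf Q_k^{-1}
$$

is zero for $i>r_k$ and equals $t^{\mu_{k,i}}w_{k,i}$ for $i\le r_k$, where $w_{k,1},\dots,w_{k,r_k}$ are regular and pointwise independent. This holds for all $k$ simultaneously, because the other modes act on the mode-$k$ unfolding by invertible column operations.

In particular, $\mathcal Y$ is supported on $B=\prod_k\{1,\dots,r_k\}$. Its entries have the form

$$
\mathcal Y_{\mathbf i}=t^{\mu(\mathbf i)}y_{\mathbf i},\qquad\mu(\mathbf i)=\max_k\mu_{k,i_k},
$$

with $y_{\mathbf i}$ regular.

The points of $\Sigma$ without such a neighbourhood form a closed set of codimension at least two in $\mathcal C^\circ$, invariant under scaling of $\mathcal X$. The general set $\Pi\setminus\{0\}$ avoids it. By generic smoothness and Bertini's theorem, the line meets the rest of $\Sigma$ transversally. Let $\tau\in\mathbb P^1$ be an intersection point. Then $t$ restricts to a uniformizer of $A=\mathscr O_{\mathbb P^1,\tau}$.

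*Step 2: the length at $\tau$.* Apply the matrices $\mathbf Q_k^{-1}$ to all tensors. By (2.1), the stalk $\mathscr T_\tau$ becomes $A^B\oplus F$, where $F$ is free with basis $\mathbf e_j\otimes_kw_{k,i}$ for $i\le r_k<j$ and $k=1,\dots,d$. The stalk $\mathscr I_\tau$ becomes the module generated by

$$
\partial\mathcal Y+\sum_k\mathcal Y\times_k(\mathbf Q_k^{-1}\partial\mathbf Q_k), \tag{3.2}
$$

where $\partial$ ranges over local vector fields on $\mathcal C^\circ$.

Let $\Lambda=\bigoplus_{\mathbf i\in B}t^{\mu(\mathbf i)}A$. Define $\mathcal Y'\in A^B$ by $\mathcal Y'_{\mathbf i}=\mu(\mathbf i)t^{\mu(\mathbf i)-1}y_{\mathbf i}$. Then $\partial\mathcal Y\in\Lambda+A\mathcal Y'$ and $t\mathcal Y'\in\Lambda$. The sum in (3.2) is an $A$-linear combination of the tensors

$$
\mathcal H_{k,i,j}=t^{\mu_{k,i}}\,\mathbf e_j\otimes_kw_{k,i},\qquad i\le r_k,\quad j\le n_k .
$$

Those with $j>r_k$ generate a submodule of $F$ of colength $\sum_km_k\sum_i\mu_{k,i}$. Those with $j\le r_k$ lie in $A^B$. Such a tensor is the $i$-th slice of $\mathcal Y$ moved to position $j$, so

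$$
t^{(\mu_{k,j}-\mu_{k,i})_+}\,\mathcal H_{k,i,j}\in\Lambda .
$$

Adjoining to $\Lambda$ an element whose $t^q$-multiple lies in $\Lambda$ lowers the colength by at most $q$. Therefore the length $\rho_\tau$ of $\mathscr T_\tau/\mathscr I_\tau$ satisfies

$$
\rho_\tau\ge\sum_km_k\sum_i\mu_{k,i}+\sum_{\mathbf i\in B}\mu(\mathbf i)-\sum_k\sum_{i,j\le r_k}(\mu_{k,j}-\mu_{k,i})_+-1. \tag{3.3}
$$

*Step 3: decomposition into levels.* For $1\le l\le\max_{k,i}\mu_{k,i}$, set $s_k^l=\#\{i:\mu_{k,i}<l\}$. There is at least one level, and $\mathbf s^l\ne\mathbf r$. Since $\mathcal X\ne0$ at $\tau$, all $s_k^l$ are positive.

If $\mu_{k,i}<l$, then $w_{k,i}$ is supported modulo $t$ on the indices with $\mu_{j,i_j}<l$ for all $j\ne k$. This gives $s_k^l$ independent vectors in a space of dimension $s_{-k}^l$. Hence $\mathbf s^l$ is admissible.

Counting level by level gives

$$
\sum_i\mu_{k,i}=\sum_l(r_k-s^l_k),\qquad \sum_{\mathbf i}\mu(\mathbf i)=\sum_l(R-s_1^l\cdots s_d^l),
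$$

$$
\sum_{i,j}(\mu_{k,j}-\mu_{k,i})_+=\sum_ls_k^l(r_k-s_k^l).
$$

So (3.3) implies $\rho_\tau\ge\sum_km_k\sum_i\mu_{k,i}+\sum_l(\kappa(\mathbf s^l)-1)$.

Finally, $\mathbf X_{(k)}$ is a section of $\mathscr U_k\otimes\mathscr W_k(1)$. Its determinant is a nonzero section of a line bundle of degree $c_k$, and it vanishes to order $\sum_i\mu_{k,i}$ at $\tau$. Letting $\nu$ range over the pairs $(\tau,l)$ proves (3.1). ∎

Substituting (3.1) into Lemma 1 yields the upper bound.

**Proposition 2.** *For every admissible $\mathbf r$ with $e\ge2$, it holds that*

$$
e\le R-\sum_k(a_k-b_k)m_k-2\sum_kb_kp_k-\sum_\nu\big(\kappa(\mathbf s^\nu)-1\big). \tag{3.4}
$$

## 4 Dimension of the dual variety

In sections 4.1 and 4.2, $\mathbf r$ is balanced, that is, $r_k\ge2$ and $R\ge2r_k^2$ for all $k$. This forces $d\ge3$.

### 4.1 Two estimates for balanced ranks

The first estimate restricts the degrees in (3.4). It rests on a dimension count familiar from general representations of quivers [Sch92].

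**Lemma 3.** *In the setting of section 3, $a_j/r_j\ge b_k/r_k$ for all $j\ne k$.*

*Proof.* The bundle $\mathscr U_k$ is contained in a trivial bundle, and $\mathscr U_k(1)$ is generically generated by the columns of $\mathbf X_{(k)}$. By Grothendieck's splitting theorem, $\mathscr U_k\cong\mathscr O^{r_k-b_k}\oplus\mathscr O(-1)^{b_k}$. In the same way, $\mathscr W_j\cong\mathscr O^{r_j-a_j}\oplus\mathscr O(-1)^{a_j}$. With $V'=\bigotimes_{i\ne j,k}V_i$, the composite

$$
\mathscr O^{r_j-a_j}\to\mathscr W_j\subseteq\mathscr U_k\otimes V'\to\mathscr O(-1)^{b_k}\otimes V'
$$

is zero. At a general point of the line, the core therefore has, in suitable bases, a zero block of size $(r_j-a_j)\times b_k$ in modes $j,k$ and of full size in the other modes.

Put $x=1-a_j/r_j$ and $y=b_k/r_k$. The cores with such a block form a closed set of dimension at most

$$
R-Rxy+r_j^2x(1-x)+r_k^2y(1-y).
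$$

There are finitely many block sizes and our core is general, so this set is the whole space. Since $r_j^2,r_k^2\le R/2$, we obtain $2xy\le x(1-x)+y(1-y)$. Thus $(x+y)^2\le x+y$, and $x+y\le1$. ∎

The second estimate compares $\kappa$ with the rank drops in two modes. Put $w=r_3\cdots r_d$ and

$$
x(\mathbf s)=1-\frac{s_1}{r_1},\qquad y(\mathbf s)=1-\frac{s_2}{r_2},\qquad \sigma(\mathbf s)=\kappa(\mathbf s)-(R-r_1^2)\,x(\mathbf s)-r_1^2\,y(\mathbf s).
$$

**Lemma 4.** *Let $\mathbf s\le\mathbf r$ be admissible and $\mathbf s\ne\mathbf r$. If $w\ge3$, then $1-\sigma(\mathbf s)\le y(\mathbf s)$. If $w=2$, then $1-\sigma(\mathbf s)\le r_2\,y(\mathbf s)$.*

*Proof.* See Appendix A. ∎

### 4.2 The codimension formula

**Theorem 1.** *Let $\mathbf r\le\mathbf n$ be balanced. The dual variety of $\mathcal M_{\le\mathbf r}$ has codimension*

$$
e=\max\{\gamma,\ 2\ell-D\},
$$

*where, up to a permutation of the modes,*

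$$
\gamma=\begin{cases}2,&\text{if }\mathbf r=(2,2,2),\\ \max\{1,\ r-2(n_3-2)\},&\text{if }\mathbf r=(r,r,2)\text{ with }r\ge3,\\ 1,&\text{otherwise.}\end{cases}
$$

*Proof.* Write $E=\max\{\gamma,2\ell-D\}$.

*Step 1: the lower bound.* By Proposition 1, it suffices to prove $e\ge\gamma$ for $\mathbf r=(r,r,2)$ with $r\ge2$. Let $(\mathcal X,\mathcal Z)\in\mathcal C$ be general. A general square pencil is diagonalizable, so $\mathcal X=\sum_{i=1}^r\mathbf u_i\otimes\mathbf v_i\otimes\mathbf z_i$. For $\lambda\in(\mathbb C\setminus\{0\})^r$, put

$$
\mathcal X_\lambda=\sum_i\lambda_i\,\mathbf u_i\otimes\mathbf v_i\otimes\mathbf z_i\in\mathcal M_{\mathbf r}.
$$

The spaces $L_0,L_1,L_2$ of $\mathcal X_\lambda$ do not depend on $\lambda$. Hence $\mathcal Z\perp\mathrm T_{\mathcal X_\lambda}$ if and only if $\langle\mathcal Z,\mathcal X_\lambda\times_3\mathbf B\rangle=0$ for every linear map $\mathbf B$ from $U_3$ to a fixed complement of $U_3$. These are $2m_3$ linear equations in $\lambda$, and they hold at $(1,\dots,1)$. By (2.2), $e\ge r-2m_3$. If $r=2$, then $W_3=\operatorname{span}(\mathbf u_1\otimes\mathbf v_1,\mathbf u_2\otimes\mathbf v_2)$ does not depend on $\lambda$ either, so $e\ge2$.

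*Step 2: reduction to two modes.* To prove $e\le E$, we may assume $e\ge2$. Put $\theta_k=(a_k-b_k)/r_k$, so that $1-\theta_k=(c_k+2b_k)/r_k\ge0$. Order the modes so that $\theta_1\le\cdots\le\theta_d$. Lemma 3 gives $\theta_1+\theta_2\ge0$, and thus $0\le\theta_2\le1$. By (3.1),

$$
\sum_\nu x(\mathbf s^\nu)=\frac{c_1}{r_1},\qquad\sum_\nu y(\mathbf s^\nu)=\frac{c_2}{r_2}\le1-\theta_2 . \tag{4.1}
$$

Since $r_1p_1=R-r_1^2$ and $r_2p_2=R-r_2^2\ge r_1^2$, it follows that

$$
2\sum_kb_kp_k+\sum_\nu\kappa(\mathbf s^\nu)\ge(1-\theta_1)(R-r_1^2)+(1-\theta_2)r_1^2+\sum_\nu\sigma(\mathbf s^\nu).
$$

With $\Xi=\sum_\nu(1-\sigma(\mathbf s^\nu))$, inequality (3.4) gives

$$
\begin{aligned}
e&\le\theta_1R+(\theta_2-\theta_1)r_1^2-\sum_k\theta_kr_km_k+\Xi\\
&=\frac{\theta_1+\theta_2}2(2\ell_0-D)+\frac{\theta_2-\theta_1}2(2\ell_1-D)-\sum_{k\ge3}(\theta_k-\theta_2)r_km_k+\Xi .
\end{aligned}
$$

The first two coefficients are nonnegative and sum to $\theta_2$. Therefore

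$$
e\le\theta_2E-\sum_{k\ge3}(\theta_k-\theta_2)r_km_k+\Xi . \tag{4.2}
$$

If $w\ge3$, then Lemma 4 and (4.1) give $\Xi\le1-\theta_2$. Hence $e\le\theta_2E+1-\theta_2\le E$.

*Step 3: the exceptional ranks.* Let $w=2$. Since $\mathbf r$ is balanced, $\mathbf r=(r,r,2)$. Lemma 4 and (4.1) give $\Xi\le r(1-\theta_2)$. If $r=2$, then (4.2) yields $e\le\theta_2E+2(1-\theta_2)\le E$.

Now let $r\ge3$. If $\theta_3=\theta_2$, we exchange modes 2 and 3 and apply the case $w\ge3$. Otherwise $\theta_3>\theta_2\ge0$, so $\theta_3\in\{\frac12,1\}$. If $\theta_3=1$, then (4.2) yields

$$
e\le\theta_2E+(1-\theta_2)(r-2m_3)\le E.
$$

If $\theta_3=\frac12$, then $c_3=1$, so one of the arrays $\mathbf s^\nu$ has third entry $1$. By admissibility it has the form $(s,s,1)$. For this array $\sigma=s^2-1$, and hence $1-\sigma\le2-s=ry+2-r$. Applying Lemma 4 to the other arrays gives $\Xi\le2-r\theta_2$, so

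$$
e\le\theta_2E-(1-2\theta_2)m_3+2-r\theta_2 .
$$

If $\theta_2=0$, this reads $e\le2-m_3\le\gamma$. If $0<\theta_2<\frac12$, then $r\theta_2$ is a positive integer, and $e\le\theta_2E+1<E+1$. ∎

**Corollary 1.** *Let $\mathbf r$ be balanced and not a permutation of $(r,r,2)$. The Tucker hyperdeterminant exists if and only if*

$$
2(\ell_k-1)\le D-1\quad\text{for }k=0,1,\dots,d. \tag{4.3}
$$

**Corollary 2.** *Let $d\ge3$, $\mathbf n=(n,\dots,n)$ and $\mathbf r=(r,\dots,r)$ with $2\le r<n$. If $(d,r)=(3,2)$, then $e=2$. Otherwise*

$$
e=\max\{1,\ r^d-dr(n-r)\},
$$

*and $e=1$ if and only if $n\ge r+r^{d-1}/d$.*

*Proof.* For $k\ge1$, we have $2\ell_k-D=2r^2-r^d-(d-2)r(n-r)\le0$. The number $2\ell_0-D=r^d-dr(n-r)$ is at most $2$ when $(d,r)=(3,2)$. It is always divisible by $r$, so it is at most $1$ exactly when it is at most $0$. ∎

**Connection to matrix varieties.** The classical cases are not balanced, but they obey the same formula. For $n_1\times n_2$ matrices with $n_1\le n_2$, we have $2\ell-D=r(n_2-n_1+r)$. This is the codimension of the matrices of rank at most $n_1-r$, which form the dual variety. For $\mathbf r=(1,\dots,1)$, condition (4.3) is exactly (1.1).

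### 4.3 Discussion: other ranks

Appending a mode of rank one and size $m+1$ replaces the projective variety by its Segre product with $\mathbb P^m$. By the product theorem [WZ94], this changes $e$ to $\max\{1,\ e-m,\ m-D+2\}$. The assumption $r_k\ge2$ is therefore harmless.

The assumption $r_{-k}\ge2r_k$ cannot simply be dropped, because unbalanced cores can lie in larger retraction-free subspaces.

**Example 1.** Let $\mathbf r=(3,5,2)$ and $\mathbf n=(15,9,2)$. Then $D=86$, $\ell=45$ and $2\ell-D=4$. A general $3\times5$ pencil is the direct sum of a $1\times2$ pencil and a $2\times3$ pencil [DE95]. Thus a general $\mathcal X\in\mathcal M_{\mathbf r}$ lies in a space

$$
L=\mathbf u\otimes V_2\otimes V_3+V_1\otimes W,\qquad W\subseteq U\otimes V_3,\quad\dim U=3,\quad\dim W=2 .
$$

This space has dimension $46$ and is contained in $\mathcal M_{\le\mathbf r}$, hence in $\mathrm T_{\mathcal X}$. It depends on $14+18+8=40$ parameters. The argument of Proposition 1 gives $e\ge46-40=6>4$.

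## 5 Applications to low-rank optimization

All tensors in this section are real, and $\mathbf r$ is admissible. For balanced ranks, $e$ is given by Theorem 1. The real normal bundle of $\mathcal M_{\mathbf r}$ is an $N$-dimensional real manifold inside the irreducible variety $\mathcal C$, so it is Zariski dense in $\mathcal C$. In particular, $\mathcal M^\vee$ is defined over $\mathbb R$.

### 5.1 Recovering a stationary point from its gradient

As in [GPY23], a point is *stationary* if the gradient has a nonnegative inner product with every vector of the tangent cone.

**Theorem 2.** *Let $f$ be twice continuously differentiable, and put $f_{\mathcal A}=f-\langle\mathcal A,\cdot\rangle$. For almost every $\mathcal A$, every stationary point $\mathcal X$ of $f_{\mathcal A}$ on $\mathcal M_{\le\mathbf r}$ has the following properties, where $\mathcal Z=\nabla f_{\mathcal A}(\mathcal X)$.*

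1. *The point $\mathcal X$ has rank $\mathbf r$, and $\mathcal Z$ is a smooth point of $\mathcal M^\vee$.*
2. *The points of $\mathcal M_{\mathbf r}$ at which $\mathcal Z$ is normal form a dense open subset of an $e$-dimensional linear space.*
3. *If $e=1$, then $\mathcal X$ is a scalar multiple of $\nabla\mathrm{Det}_{\mathbf r}(\mathcal Z)$.*

*Proof.* Suppose that a stationary point $\mathcal X$ has rank $\mathbf s\ne\mathbf r$. We find a nonzero normal vector $\mathcal H$ of $\mathcal M_{\mathbf s}$ at $\mathcal X$ such that $\mathcal X+\mathbb R\mathcal H\subseteq\mathcal M_{\le\mathbf r}$.

- If $\mathcal X=0$, take any rank-one tensor.
- If $\mathcal X\ne0$ and two modes $j,k$ are deficient, take a rank-one tensor with factors in $U_j^\perp$, in $U_k^\perp$, and in $U_i$ for $i\ne j,k$.
- If only mode $k$ is deficient, then $s_k<r_k\le s_{-k}$. Take $\mathcal H=\mathbf u\otimes_k\mathcal W$ with $\mathbf u\perp U_k$ and $\mathcal W\in\bigotimes_{j\ne k}U_j$ orthogonal to $W_k$.

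Stationarity implies that $\mathcal Z$ is normal to $\mathcal M_{\mathbf s}$ and orthogonal to $\mathcal H$. The possible pairs $(\mathcal X,\mathcal Z)$ with $\mathcal X\notin\mathcal M_{\mathbf r}$ therefore lie in a semialgebraic set of dimension less than $N$. The same is true of the real points of $\mathcal C\setminus\mathcal C^\circ$.

The image of these two sets under the $C^1$ map $(\mathcal X,\mathcal Z)\mapsto\nabla f(\mathcal X)-\mathcal Z$ has measure zero. For $\mathcal A$ outside this image, the first claim holds. The second follows from (2.2). If $e=1$, then $K_{\mathcal Z}$ is spanned by $\nabla\mathrm{Det}_{\mathbf r}(\mathcal Z)$, which gives the third. ∎

The choice $f=\frac12\|\cdot\|_{\rm F}^2$ gives the best approximation problem, with $\mathcal Z=\mathcal X-\mathcal A$. Each point $\mathcal X'$ in the second claim is stationary for the data $\mathcal X'-\mathcal Z$ and has the same residual. The ambiguity among stationary points is therefore exactly $e$-dimensional. For example, for almost every $400\times400\times400$ tensor, the residual of a best rank-$(6,6,6)$ approximation determines the three subspaces and the whole core, up to one scalar.

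### 5.2 Gradients at apocalyptic points

Let $f$ be continuously differentiable. An *apocalypse along $\mathcal M_{\mathbf r}$* is a sequence in $\mathcal M_{\mathbf r}$ along which the Riemannian gradient of $f$ tends to zero and whose limit is not stationary on $\mathcal M_{\le\mathbf r}$. Let $\mathcal D$ be the Euclidean closure of the union of the real normal spaces of $\mathcal M_{\mathbf r}$.

**Corollary 3.** *The set $\mathcal D$ is semialgebraic of codimension $e$. The limit $\mathcal X^*$ of any apocalypse along $\mathcal M_{\mathbf r}$ satisfies $\nabla f(\mathcal X^*)\in\mathcal D$. The origin is the limit of such an apocalypse if and only if $\nabla f(0)\in\mathcal D\setminus\{0\}$.*

*Proof.* The set $\mathcal D$ is semialgebraic and Zariski dense in $\mathcal M^\vee$, so it has dimension $N-e$. Along an apocalypse, the normal components of the gradients converge to $\nabla f(\mathcal X^*)$, which therefore lies in $\mathcal D$.

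Conversely, suppose that $\mathcal Z^{(i)}\to\nabla f(0)$, where $\mathcal Z^{(i)}$ is normal at $\mathcal X^{(i)}\in\mathcal M_{\mathbf r}$. Scaling a point does not change its normal space, so we may assume $\mathcal X^{(i)}\to0$. The Riemannian gradient at $\mathcal X^{(i)}$ has norm at most $\|\nabla f(\mathcal X^{(i)})-\mathcal Z^{(i)}\|_{\rm F}$, which tends to zero. Since rank-one tensors span the whole space, the origin is stationary exactly when $\nabla f(0)=0$. ∎

Thus an apocalypse at the origin imposes at least $r^2$ conditions on the gradient for matrices, but only one for the tensors satisfying Corollary 1. This is a statement about the existence of such sequences, and it does not assert that a particular algorithm generates them.

## 6 Conclusion and perspectives

We have computed the dimension of the dual of every Tucker tensor variety of balanced rank. Outside the family $(r,r,2)$, it is governed by the largest of the $d+1$ retraction-free subspaces. When none of them is too large, a Tucker hyperdeterminant exists, and the gradient at a generic stationary point determines the point up to scale.

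The unbalanced ranks remain open. Proposition 2 applies to them, and Example 1 suggests replacing $\ell$ by the largest dimension of a linear subspace of $\mathcal M_{\le\mathbf r}$ through a general point. It would also be of interest to find the degree of $\mathrm{Det}_{\mathbf r}$, and to decide whether the recovery in Theorem 2 can be carried out efficiently.

## Appendix A. Proof of Lemma 4

*Proof.* Replacing $s_k$ by $r_k$ changes $\kappa$ by $-(r_k-s_k)(s_{-k}-s_k)\le0$. It also preserves the inequalities $s_j\le s_{-j}$ for $j\ne k$. We may therefore raise any set of entries in turn without increasing $\kappa$.

If $s_k<r_k$, raising all other entries gives $\kappa(\mathbf s)\ge(r_k-s_k)(r_{-k}-s_k)\ge1$. This proves the lemma when $x=y=0$.

Otherwise, raise the entries $3,\dots,d$. With $\xi=s_1/r_1$ and $\eta=s_2/r_2=1-y$, we obtain $\sigma\ge\sigma_0$, where

$$
\sigma_0=y\,(R\xi-r_2^2\eta)+r_1^2(\xi^2-2\xi+\eta). \tag{A.1}
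$$

If $y=0$, then $\sigma_0=(r_1-s_1)^2\ge1$. Admissibility gives $s_2\le ws_1$, that is, $R\xi\ge r_2^2\eta$. So if $\eta\ge2\xi$, then $\sigma_0\ge s_1^2\ge1$.

It remains to treat $y\ge1/r_2$ and $\eta<2\xi$. Rewrite (A.1) as

$$
\sigma_0=r_1^2(\xi-\eta)^2+y(R-2r_1^2)\Big(\xi-\frac\eta2\Big)+y(R-2r_2^2)\frac\eta2 . \tag{A.2}
$$

All three terms are nonnegative. Hence $1-\sigma\le1\le r_2y$, which settles $w=2$.

For $w\ge3$, we must show $\sigma_0\ge\eta$. The number $q=wr_1-2r_2=(R-2r_2^2)/r_2$ is a nonnegative integer.

*Case $q\ge2$.* The last term of (A.2) is at least $q\eta/2\ge\eta$.

*Case $q\le1$ and $r_1\ge3$.* Here $r_2\ge(3r_1-1)/2\ge4r_1/3$, so

$$
y(R-2r_1^2)\ge r_1(w-2r_1/r_2)\ge\tfrac32r_1 .
$$

Put $z=r_1\eta$, so that $\eta\le z/3$. The first two terms of (A.2) give

$$
\sigma_0-\eta\ge(s_1-z)^2+\frac32\Big(s_1-\frac z2\Big)-\frac z3=\Big(s_1-z+\frac{13}{24}\Big)^2+\frac5{12}s_1-\frac{169}{576}>0 .
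$$

*Case $q\le1$ and $r_1=2$.* Then $q$ is even, so $q=0$ and $r_2=w\ge3$. Formula (A.1) becomes

$$
\sigma_0=r_2^2y(s_1-\eta)+(2-s_1)^2-4y .
$$

Recall that $r_2y\ge1$. If $s_1=1$, then $\sigma_0=(r_2y)^2+1-4y\ge r_2y+1-4y\ge\eta$. If $s_1=2$, then $\sigma_0=(r_2y)^2+(r_2^2-4)y\ge1$. ∎
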